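# A CRITERION FOR STATIONARY OPTIMAL STRATEGIES IN FINITE STATE MARKOV PROCESSES AND PERFECT-INFORMATION GAMES WITH COMPACT CONTROL SETS

Claude

*Autonomous unpublished manuscript*

**1.** This paper deals with the average gain in controlled Markov chains with finitely many states, compact control sets and continuous transition functions. We determine exactly which transition functions admit a stationary optimal strategy for every upper semi-continuous gain function.

Optimal strategies need not exist in such chains (Bather [1]), although stationary ε-optimal ones do [2], [3]. Extending [4], Fainberg [5] obtained a stationary optimal strategy in two cases: when every stationary strategy has a single ergodic class, and when every set of transition probabilities has finitely many extreme points. Communicating systems are treated in [1]. For a given gain function, Leizarowitz [6] found a necessary and sufficient condition for the existence of a stationary optimal strategy, and Schweitzer [7] found one for the stronger property that the optimality equations are solvable. Wang and Atia [8] extended the latter to robust processes. Their sufficient conditions on the transitions are that the transition sets be polytopes, that the positive probabilities be bounded away from zero, or that the limit matrix depend continuously on the transition matrix.

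The same question arises in games with perfect information, where some of the states are controlled by an opponent. With finite control sets, both players have stationary optimal strategies [9]. Robust processes, in which the maximizing player has finite control sets and the opponent compact ones, have a value and a stationary optimal strategy for the maximizer [10], [8]. A uniform value also exists under definability assumptions [11]. For general compact control sets even the discounted values may diverge [12], and this happens with perfect information too ([13], Section 2.2).

Under the standing assumptions above we prove three results.

- A condition (C), which involves only the transition functions, is necessary and sufficient for a stationary optimal strategy to exist for every upper semi-continuous gain (Section 3).
- Condition (C) holds if every stationary strategy has at most *two* ergodic classes. It also holds if the transition sets are *regular*, a class that contains the polytopes and all but finitely many of the sublevel sets of any continuous function. These statements contain the two theorems of [5]. Two classes cannot be replaced by three, and every non-regular set occurs in a process that has no optimal strategy and no other controlled state (Section 4).
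- Suppose that, in a game with perfect information, (C) holds against each stationary strategy of the opponent, whose control sets are otherwise arbitrary compact sets and in whose states the gain is lower semi-continuous. Then the game has a uniform value, the maximizer has a stationary optimal strategy, and the opponent has stationary ε-optimal ones. The hypothesis is also necessary if the conclusion is required for all gains and all compact restrictions of the opponent's controls (Section 5).

The proofs are self-contained but borrow several ideas. Conserving controls come from [14]. Lemma 2 is a localized form of the usual vanishing discount argument. Working separately in each level set of the value is standard for finite games; see, for example, [15]. Passing from one player to two is the theme of [16], for finite control sets, and finite subsets of the control sets are used for approximation in [5] and [10].

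**2.** We keep the notation of [5] where possible. The state space is $X=\{1,\dots,s\}$. Each control set $A_x$ is a non-empty compact metric space, and the transition function $p_x(\cdot|a)$ is continuous in $a\in A_x$. A *gain function* $q$ is a collection of real upper semi-continuous functions $q_x$ on the sets $A_x$; they may be unbounded below. For a function $f$ on $X$ put
$$p_x^af=\sum_z p_x(z|a)f(z),\qquad \|f\|=\max_z|f(z)|.$$

A strategy $\pi$ may be randomized and may depend measurably on the past. A stationary strategy is given by a selector $\varphi$, $\varphi(x)\in A_x$. Its transition matrix is $P(\varphi)$, its vector of gains is $q(\varphi)$, and $M(\varphi)$ is the Cesàro limit of the powers of $P(\varphi)$. Put
$$W_x^N(\pi)=\frac1N\mathbf E_x^\pi\sum_{t=1}^Nq_{x_{t-1}}(a_t),\qquad W_x(\pi)=\liminf_{N\to\infty}W_x^N(\pi),\qquad V(x)=\sup_\pi W_x(\pi).$$
A strategy $\pi$ is *optimal* if $W_x(\pi)=V(x)$ for all $x$. For a selector, $W(\varphi)=M(\varphi)q(\varphi)$.

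If $K$ is an ergodic class of $\varphi$ with stationary distribution $m$, its *mean gain* is $g(\varphi,K)=\sum_{x\in K}m(x)q_x(\varphi(x))$. To *average over $K$* means to integrate with respect to $m$. Recall that if $f\ge P(\varphi)f$ on $K$, then $f$ is constant on $K$. Whenever $f$ is constant on a set $K$, we write $f(K)$ for its value there.

A control $a\in A_x$ *stays in* $R\subset X$ if $p_x(R|a)=1$. A non-empty set $R$ is *closable* if each of its states has a control staying in $R$. Every ergodic class is closable.

A function $w$ on $X$ is *excessive* if $w(x)\ge\max_ap_x^aw$ for all $x$, and *harmonic* if equality holds for all $x$. A control $a\in A_x$ is *conserving* for $w$ if $p_x^aw=w(x)$.

Let $w$ be harmonic, and let $Q$ be a non-empty set on which $w$ is constant. We call $Q$ a *trap* of $w$ if all conserving controls at the states of $Q$ stay in $Q$. We call it a *strict trap* if, for some $\delta>0$ and all $x\in Q$,

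$$w(x)-p_x^aw\ \ge\ \delta\,p_x(X\setminus Q\,|\,a),\qquad a\in A_x.\tag{1}$$

Thus any exit from a trap causes a loss in $w$, and for a strict trap the loss is at least proportional to the probability of exit. Strict traps are traps, and traps are closable.

**Condition (C).** *For every harmonic function $w$ and every trap $R$ of $w$, there is a strict trap $Q$ of $w$ such that $Q\setminus R$ contains no closable set.*

The following example, of the type introduced in [1], illustrates the condition. Let $X=\{1,2,3\}$ and $A_1=[0,1/2]$, let
$$p_1(\cdot|a)=(1-a-a^2,\ a,\ a^2),$$
and let state 3 be absorbing. State 2 either is absorbing or leads back to 1. In both variants $w=(1,1,0)$ is harmonic, and $R=\{1\}$ is a trap which is not strict. If 2 is absorbing, every non-empty set other than $R$ contains an absorbing state, so (C) fails. If 2 leads back to 1, the strict trap $Q=\{1,2\}$ meets the requirement.

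**3.** Fix a gain function. For $0<\lambda<1$ the operator
$$T_\lambda f(x)=\max_{a\in A_x}\,[\lambda q_x(a)+(1-\lambda)p_x^af]$$
is a monotone contraction. Its fixed point $v_\lambda$ satisfies $\|v_\lambda\|\le\max_x|\max_aq_x(a)|$. With $k_\lambda=(1-\lambda)v_\lambda/\lambda$ we have

$$q_x(a)+p_x^ak_\lambda-k_\lambda(x)\le v_\lambda(x),\qquad x\in X,\ a\in A_x.\tag{2}$$

Call $w$ *admissible* if there are $\lambda_n\to0$ and $v_n\to w$ with $v_n\le T_{\lambda_n}v_n$. Every limit point of $v_\lambda$ as $\lambda\to0$ is admissible. It is also harmonic, because for each $a\in A_x$
$$\lambda q_x(a)+(1-\lambda)p_x^av_\lambda\le v_\lambda(x)\le\lambda\max_bq_x(b)+(1-\lambda)\max_bp_x^bv_\lambda .$$

**Lemma 1.** *Let $w$ be harmonic, $u$ excessive, and $\max(w-u)>0$. Then $w$ has a strict trap on which $w>u$.*

PROOF. Among the states where $w-u$ is largest, let $Q$ consist of those where $u$ is largest. Both functions are constant on $Q$, and $w>u$ there. For sufficiently small $\theta\in(0,1)$, the set $Q$ is exactly the set of maximum points of $f=w-u+\theta u$. Choose $\delta>0$ such that $f\le\max f-\delta$ outside $Q$. For $x\in Q$ and $a\in A_x$,
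$$w(x)-p_x^aw=[f(x)-p_x^af]+(1-\theta)[u(x)-p_x^au]\ge\delta\,p_x(X\setminus Q|a).$$
This is (1). ∎

**Lemma 2.** *Let $\lambda_n\to0$ and $v_n\to w$, and let $w=c$ on a non-empty set $Q$. There are a non-empty set $S\subset Q$ and a real function $h$ on $X$, depending only on $(\lambda_n)$, $(v_n)$ and $Q$, with the following property. Suppose that $x\in S$, that $v_n(x)\le T_{\lambda_n}v_n(x)$ for all $n$, and that (1) holds at $x$ for some $\delta>0$. Then some control $a\in A_x$ satisfies*

$$p_x(S|a)=1,\qquad q_x(a)+p_x^ah-h(x)\ge c.\tag{3}$$

PROOF. Put $k_n=(1-\lambda_n)v_n/\lambda_n$. Pass to a subsequence along which $k_n(z)-\max_Qk_n$ has a limit in $[-\infty,0]$ for each $z\in Q$. Let $S$ be the set where this limit is finite. It is non-empty, since the largest limit is 0. Let $h$ equal the limit on $S$ and 0 elsewhere. These choices do not involve the controls, the transitions or the gains.

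Let $x$ be as in the statement, and let $a_n$ attain the maximum in $T_{\lambda_n}v_n(x)$. Then
$$v_n(x)\le q_x(a_n)+\sum_{z\in X}p_x(z|a_n)[k_n(z)-k_n(x)].$$
Put $e_n=p_x(X\setminus Q|a_n)$. Since $w$ is constant on $Q$, inequality (1) gives, for large $n$,
$$\sum_{z\notin Q}p_x(z|a_n)[v_n(z)-v_n(x)]\le p_x^{a_n}w-w(x)+2\|v_n-w\|e_n\le-\frac\delta2e_n .$$
Therefore

$$v_n(x)+\frac{\delta(1-\lambda_n)}{2\lambda_n}\,e_n\le q_x(a_n)+\sum_{z\in Q}p_x(z|a_n)[k_n(z)-k_n(x)].\tag{4}$$

The differences $k_n(z)-k_n(x)$ tend to $h(z)-h(x)$ for $z\in S$ and to $-\infty$ for $z\in Q\setminus S$. The function $q_x$ is bounded above. Hence the right side of (4) is bounded above, which forces $e_n\to0$. The left side is bounded below, which forces $p_x(z|a_n)\to0$ for $z\in Q\setminus S$.

Pass to a further subsequence with $a_n\to a$. By continuity, $a$ stays in $S$. In (4), discard the term containing $e_n$ and the terms with $z\in Q\setminus S$, which are eventually non-positive. Taking the upper limit and using the upper semi-continuity of $q_x$, we obtain (3). ∎

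**Lemma 3.** *Let $w$ be harmonic and admissible. Then every strict trap of $w$ contains an ergodic class $K$ of some selector $\varphi$ such that $g(\varphi,K)\ge w(K)$. If (C) holds, the same is true of every trap of $w$.*

PROOF. Apply Lemma 2 to a strict trap $Q$, and let $\varphi$ use controls satisfying (3) on $S$. The set $S$ is closed under $\varphi$, so it contains an ergodic class $K$. Averaging (3) over $K$ gives $g(\varphi,K)\ge w(K)$.

Now let $R$ be any trap. Take $Q$ from (C), and take $K\subset Q$ and $\varphi$ as above. Since $K$ is closable, it meets $R$. The controls of $\varphi$ on $K$ stay in $K$, and hence are conserving. Consequently $K\cap R$ is closed under $\varphi$. As $K$ is irreducible, $K\subset R$. ∎

The next lemma does not use (C).

**Lemma 4.** *Let $u$ be excessive, and let $g(\varphi,K)\le u(K)$ for every selector $\varphi$ and each of its ergodic classes $K$. Then*
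$$\limsup_{N\to\infty}\ \sup_\pi W_x^N(\pi)\le u(x),\qquad x\in X.$$

PROOF. Let $w$ be a limit point of $v_\lambda$ as $\lambda\to 0$. If $w>u$ at some state, Lemmas 1 and 3 give an ergodic class with $g(\varphi,K)\ge w(K)>u(K)$, contrary to the hypothesis. So $w\le u$.

Given $\varepsilon>0$, we can therefore fix $\lambda$ with $v_\lambda\le u+\varepsilon$. For every strategy, $\mathbf E_x^\pi u(x_t)\le u(x)$. Summing (2) along a trajectory and taking expectations, we get
$$W_x^N(\pi)\le u(x)+\varepsilon+2\|k_\lambda\|/N .$$
Let $N\to\infty$ and then $\varepsilon\to0$. ∎

**Lemma 5.** *Let $R$ be a trap of a harmonic function $w$, and let $q_x(a)=w(x)-\mathbf 1_R(x)$. Then $\limsup_NW_x^N(\pi)<w(x)$ for every $x\in R$ and every strategy $\pi$.*

PROOF. The sequence $\mathbf E_x^\pi w(x_t)$ starts at $w(x)$ and does not increase. If one of its terms is less than $w(x)$, the assertion follows from $q\le w$. Otherwise all the controls used are almost surely conserving. The process then never leaves $R$, and $W_x^N(\pi)=w(x)-1$. ∎

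**Theorem 1.** *Let the sets $A_x$ be compact and the transition functions continuous. The following statements are equivalent:*

(a) *condition (C) holds;*

(b) *for every upper semi-continuous gain function there is a stationary optimal strategy;*

(c) *for every gain function depending only on the state there is an optimal strategy, not necessarily stationary.*

PROOF. Assume (a). Fix a gain function and a limit point $w$ of $v_\lambda$ as $\lambda\to0$. Averaging (2) over an ergodic class and passing to the limit gives $g(\varphi,K)\le w(K)$ for all $\varphi$ and $K$. By Lemma 4, $V\le w$.

Consider a level set $L=\{w=c\}$. We show by induction on the size of $R\subset L$ that conserving controls can be chosen on $R$ so that, for any selector using them, each ergodic class contained in $R$ has mean gain at least $c$. For the empty set there is nothing to prove.

If $R$ is non-empty and is not a trap, some $x\in R$ has a conserving control that does not stay in $R$. Choose this control and apply the induction hypothesis to $R\setminus\{x\}$. This suffices, since no ergodic class contained in $R$ can include $x$.

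If $R$ is a trap, Lemma 3 gives an ergodic class $K_0\subset R$ of a selector $\varphi_0$ with mean gain at least $c$. Use the controls of $\varphi_0$ on $K_0$; they are conserving. Apply the induction hypothesis to $R\setminus K_0$. This suffices, since an ergodic class meeting $K_0$ coincides with $K_0$.

Taking $R=L$ for each level set, we obtain a selector $\varphi$ with $P(\varphi)w=w$. Each of its ergodic classes $K$ lies in one level set, so $g(\varphi,K)\ge w(K)$. Hence
$$W(\varphi)=M(\varphi)q(\varphi)\ge M(\varphi)w=w\ge V.$$
This proves (b), which obviously implies (c).

Suppose finally that (C) fails for $w$ and $R$. Then every strict trap of $w$ contains a closable set disjoint from $R$. Take the gain function of Lemma 5. The corresponding function $V$ is finite. It is excessive, since one may use any control at the first step and continue with a nearly optimal strategy.

If $w>V$ at some state, Lemma 1 gives a strict trap $Q$ of $w$ on which $w>V$. It contains a closable set disjoint from $R$. By remaining in that set one earns $w(Q)$ at every step, so $V\ge w$ there, a contradiction. Thus $V\ge w$ everywhere. By Lemma 5 no strategy attains $V$ at a state of $R$, and (c) fails. ∎

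**4.** We now give conditions for (C) that can be checked directly. Let $Y_x=\{p_x(\cdot|a):a\in A_x\}$. For a probability vector $y$ on $X$, a set $D$ with $y(D)>0$ and a function $f$ on $D$, write
$$y[f|D]=\frac1{y(D)}\sum_{z\in D}y(z)f(z).$$
A non-empty compact set $Y$ of probability vectors is *regular at $x$* if, for every $D\subset X\setminus\{x\}$ and every $f$, the function $y[f|D]$ attains its supremum on $\{y\in Y:y(D)>0\}$ whenever this set is non-empty.

**Lemma 6.** *A non-empty compact set $Y$ is regular at $x$ in each of the following cases:*

(a) *the convex hull of $Y$ has finitely many extreme points;*

(b) *the positive coordinates of the vectors in $Y$ are bounded away from zero;*

(c) *$Y=\{y:d(y)\le r\}$, where $d$ is continuous on the simplex and $r$ differs from the finitely many numbers $r_D=\min\{d(y):y(D)=0\}$, $\varnothing\ne D\subset X\setminus\{x\}$;*

(d) *$Y$ is a finite union of sets regular at $x$.*

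PROOF. In case (a), $y[f|D]$ is a weighted mean of the numbers $y'[f|D]$, where $y'$ runs over the extreme points with $y'(D)>0$. These points belong to $Y$. In case (b), the set $\{y\in Y:y(D)>0\}$ is compact.

In case (c), if $r<r_D$, then $y(D)>0$ throughout $Y$ and compactness applies again. If $r>r_D$, take $y^0$ with $y^0(D)=0$ and $d(y^0)<r$, and let $y^1$ be the unit mass at a maximum point of $f$ on $D$. For small $t>0$ the vector $y=(1-t)y^0+ty^1$ belongs to $Y$, and $y[f|D]=\max_Df$.

Case (d) is immediate. ∎

Call a state *critical* if there are three pairwise disjoint closable sets, one of which contains it.

**Theorem 2.** *Let the sets $A_x$ be compact and the transition functions continuous. If $Y_x$ is regular at $x$ for every critical state $x$, then (C) holds, so a stationary optimal strategy exists for every upper semi-continuous gain function. In particular, this is so under either of the following conditions:*

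(i) *every selector has at most two ergodic classes;*

(ii) *every $Y_x$ is regular at $x$.*

PROOF. Let $R$ be a trap of a harmonic function $w$. Put $c=w(R)$ and $D=X\setminus R$.

Suppose first that $D$ contains two disjoint closable sets. Then every $x\in R$ is critical. For $y\in Y_x$ with $y(D)>0$,
$$w(x)-\sum_zy(z)w(z)=y(D)\,\bigl(c-y[w|D]\bigr).$$
This quantity is positive because $R$ is a trap. By regularity, $c-y[w|D]$ is bounded away from zero over all such $x$ and $y$. Thus $R$ is strict, and we take $Q=R$.

Suppose next that $D$ does not contain two disjoint closable sets. If $w$ is constant, all controls are conserving. All controls at states of $R$ then stay in $R$, and again $R$ is strict.

If $w$ is not constant, let $L^+$ and $L^-$ be the disjoint sets of its maximum and minimum points. Both are strict traps. For $L^+$ one takes as $\delta$ the gap between the two largest values of $w$. At states of $L^-$ all controls stay in $L^-$, because $w$ is excessive. These two closable sets cannot both lie in $D$, so one of them contains $R$; call it $Q$. The other lies in $D$ and is disjoint from $Q$. Hence $Q\setminus R$ contains no closable set, and (C) is proved.

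Finally, three disjoint closable sets give a selector with at least three ergodic classes. Under (i), therefore, there are no critical states. ∎

Part (i) contains Theorem 1 of [5] and the corollary there on two-state processes. By Lemma 6(a), part (ii) contains Theorem 2 of [5]. The number two in (i) is best possible, by Theorem 1 and the three-state example of Section 2. Regularity in (ii) is best possible in the following sense.

**Proposition.** *Suppose a non-empty compact set $Y$ is not regular at $x$. Then there is a process on $X$ with $Y_x=Y$, with a single deterministic transition from every other state, and with a gain depending only on the state, which has no optimal strategy.*

PROOF. Take $D$ and $f$ for which $c=\sup y[f|D]$ is not attained. By compactness, some $y\in Y$ has $y(D)=0$. Let $A_x=Y$ and $p_x(\cdot|y)=y$. Make the states of $D$ absorbing, and let all remaining states other than $x$ lead to $x$.

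Put $w=f$ on $D$ and $w=c$ on $R=X\setminus D$. Then $w$ is harmonic, and the conserving controls at $x$ are exactly those with $y(D)=0$. So $R$ is a trap. With the gain function of Lemma 5, a selector using $y$ with $y(D)>0$ earns $y[f|D]$ from $x$. Hence $V(x)\ge c=w(x)$, and Lemma 5 shows that no strategy is optimal. ∎

**5.** Now let $X$ be divided into two parts, $X^+$ and $X^-$. In the states of $X^+$ the control is chosen by the first player, who maximizes the gain. In the states of $X^-$ it is chosen by the second player, who minimizes it. The sets $A_x$ are compact and the transition functions continuous, as before. A gain function is now required to be real, upper semi-continuous for $x\in X^+$ and lower semi-continuous for $x\in X^-$.

We denote the players' strategies by $\pi$ and $\sigma$, and their selectors by $\varphi$ and $\psi$. Fixing $\psi$ gives a controlled process $\Gamma^\psi$ of the kind considered above. So does fixing $\varphi$, if $q$ is replaced by $-q$. We say that $\varphi$, respectively $\psi$, *guarantees* a function $u$ if, for all $x$,
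$$\liminf_{N\to\infty}\ \inf_\sigma W_x^N(\varphi,\sigma)\ge u(x),\qquad\text{respectively}\qquad\limsup_{N\to\infty}\ \sup_\pi W_x^N(\pi,\psi)\le u(x).$$
The game is *solvable for the first player* if there is a function $V$ such that some selector $\varphi$ guarantees $V$ and, for every $\varepsilon>0$, some selector $\psi$ guarantees $V+\varepsilon$. In that case $V$ is the uniform value, $\varphi$ is optimal, and $\psi$ is ε-optimal.

The discounted equations are

$$v_\lambda(x)=\operatorname*{ext}_{a\in A_x}\,[\lambda q_x(a)+(1-\lambda)p_x^av_\lambda],\tag{5}$$

where ext means max on $X^+$ and min on $X^-$. As in Section 3, they have a unique solution, and $\|v_\lambda\|\le\max_x|\operatorname{ext}_aq_x(a)|$. Every limit point $w$ of $v_\lambda$ as $\lambda\to0$ is *balanced*, by which we mean that $w(x)=\operatorname{ext}_ap_x^aw$ for all $x$.

**Lemma 7.** *Let $w$ be balanced. Suppose that, for every selector $\psi$, the process $\Gamma^\psi$ satisfies (C) and $w$ is admissible in $\Gamma^\psi$. Then some selector $\varphi$ guarantees $w$.*

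PROOF. Fix a level set $L=\{w=c\}$. We prove the following assertion by induction on the size of $R\subset L$: conserving controls can be chosen on $R\cap X^+$ so that, for every $\varphi$ using them and every $\psi$, each ergodic class of $(\varphi,\psi)$ contained in $R$ has mean gain at least $c$. The assertion is vacuous for the empty set.

Suppose some $x\in R\cap X^+$ has a conserving control that does not stay in $R$. Choose it and apply the induction hypothesis to $R\setminus\{x\}$. Likewise, if some $x\in R\cap X^-$ has no control staying in $R$, apply the hypothesis to $R\setminus\{x\}$. In both cases an ergodic class contained in $R$ cannot include $x$.

In the remaining case, the set $A_x^R$ of controls staying in $R$ is non-empty and compact for every $x\in R$. It consists of conserving controls, and for $x\in X^+$ it includes all of them. Consider the game on $R$ with control sets $A_x^R$, and let $u_\lambda$ solve (5) for this game. We claim that

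$$\max_Ru_\lambda\ge c,\qquad0<\lambda<1.\tag{6}$$

To see this, let $\psi$ attain the minima in the equations for $u_\lambda$ on $R\cap X^-$, and let it be conserving on $X^-\setminus R$. In $\Gamma^\psi$ the function $w$ is harmonic and admissible, and $R$ is a trap. By Lemma 3 there are a selector $\varphi'$ and an ergodic class $K\subset R$ of $(\varphi',\psi)$ with mean gain at least $c$. The controls used on $K$ belong to the sets $A_x^R$, so on $K$
$$u_\lambda\ge\lambda q(\varphi',\psi)+(1-\lambda)P(\varphi',\psi)u_\lambda .$$
Averaging over $K$ gives (6).

Choose $\lambda_n\to0$ with $u_{\lambda_n}\to u$. Let $Q\subset R$ be the set of maximum points of $u$. By (6), $u(Q)\ge c$. Take $S$ and $h$ from Lemma 2 for the state space $R$, the sequences $(\lambda_n)$ and $(u_{\lambda_n})$, and the set $Q$.

Fix any selector of the second player in the game on $R$. In the resulting process, $u_{\lambda_n}\le T_{\lambda_n}u_{\lambda_n}$. Inequality (1) holds for $u$ on $Q$, since $Q$ is the set of maximum points of $u$. Thus Lemma 2 applies at each state of $S$, and $S$ and $h$ do not depend on the selector. It follows that (3) holds for *some* $a\in A_x^R$ if $x\in S\cap X^+$, and for *every* $a\in A_x^R$ if $x\in S\cap X^-$.

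Choose such controls on $S\cap X^+$ and apply the induction hypothesis to $R\setminus S$. Let $K\subset R$ be an ergodic class of a pair $(\varphi,\psi)$ in which $\varphi$ uses the chosen controls. If $K$ does not meet $S$, it is covered by the induction hypothesis. Suppose it meets $S$. All controls used on $K$ stay in $R$, so those used on $K\cap S$ satisfy (3). Hence $K\cap S$ is closed, $K\subset S$, and averaging (3) shows that the mean gain is at least $c$. The induction is complete.

Taking $R=L$ for all level sets, we obtain a conserving selector $\varphi$. In the second player's process with $\varphi$ fixed and gain $-q$, the function $-w$ is excessive. Every ergodic class $K$ therefore lies in a level set of $w$, and its mean gain in this process is at most $-w(K)$. By Lemma 4, $\varphi$ guarantees $w$. ∎

**Theorem 3.** *For a game with perfect information, finitely many states, compact control sets and continuous transition functions, the following statements are equivalent:*

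(a) *the process $\Gamma^\psi$ satisfies (C) for every selector $\psi$ of the second player;*

(b) *for every gain function, upper semi-continuous on $X^+$ and lower semi-continuous on $X^-$, the game is solvable for the first player, and remains so when the sets $A_x$, $x\in X^-$, are replaced by arbitrary non-empty compact subsets.*

PROOF. Assume (b) and reduce the second player's control sets to the points $\psi(x)$. Then $\Gamma^\psi$ has an optimal strategy for every gain depending only on the state, and (a) follows from Theorem 1.

Assume (a). This property is preserved when the second player's control sets are reduced, so it suffices to prove that the original game is solvable. Consider collections $F=(F_x,\ x\in X^-)$ of finite sets $F_x\subset A_x$, each containing a minimum point of $q_x$. Let $v_\lambda^F$ solve (5) with the second player restricted to $F$, and let $w^F$ be a limit point of $v_\lambda^F$ as $\lambda\to0$. These functions are bounded uniformly in $F$.

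We apply Lemma 7 to the restricted game, with the players interchanged and the gain $-q$. In that game $-w^F$ is balanced. For each fixed $\varphi$, the remaining process has finite control sets, so it satisfies (C) by Lemma 6(a) and Theorem 2. In this process $-v_\lambda^F\le T_\lambda(-v_\lambda^F)$, so $-w^F$ is admissible. Hence some selector $\psi^F$ guarantees $w^F$. It does so in the original game as well, because the first player's controls have not been restricted.

The closures of the sets $\{w^{F'}:F'\supset F\}$ are compact and have the finite intersection property. Let $w$ belong to all of them. Then for every $F$ there are collections $F_n\supset F$ with $w^{F_n}\to w$. In particular, for every $\varepsilon>0$ some selector of the second player guarantees $w+\varepsilon$. It remains to verify the hypotheses of Lemma 7 for $w$ in the original game.

For $x\in X^+$, the equality $w(x)=\max_ap_x^aw$ follows by passing to the limit. For $x\in X^-$ and $b\in A_x$, take $F$ with $b\in F_x$. Then
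$$\min_{a\in A_x}p_x^aw^{F_n}\le w^{F_n}(x)\le p_x^bw^{F_n}.$$
Let $n\to\infty$. Since $b$ is arbitrary, $w(x)=\min_ap_x^aw$. Thus $w$ is balanced.

Given $\psi$, take $F$ containing all its controls. Choose $\lambda_n<1/n$ so that $v_n=v_{\lambda_n}^{F_n}$ satisfies $\|v_n-w^{F_n}\|<1/n$. Then $v_n\to w$, and by (5) we have $v_n\le T_{\lambda_n}v_n$ in $\Gamma^\psi$. Thus $w$ is admissible in $\Gamma^\psi$.

By Lemma 7, some selector $\varphi$ guarantees $w$. ∎

**Corollary.** *In the games of this section, if $Y_x$ is regular at $x$ for every $x\in X^+$, then the game is solvable for the first player, whatever the compact control sets of the second. If $Y_x$ is regular at $x$ for every $x\in X$, or if every pair of selectors has at most two ergodic classes, then both players have stationary optimal strategies.*

Indeed, one-point sets are regular, so Theorem 2 gives (C) for each $\Gamma^\psi$. For the second assertion, apply Theorem 3 to each player in turn. The two functions so obtained coincide, since a function guaranteed by the first player cannot exceed one guaranteed by the second.

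REMARK. Theorems 1 and 2 and the Proposition remain true if $W_x(\pi)$ is defined by the upper limit. Lemmas 4 and 5 already bound the upper limit, the two definitions agree on stationary strategies, and the change cannot decrease $V$. Lemma 4 also shows that the selector $\varphi$ constructed in Theorem 1 is asymptotically optimal on finite horizons:
$$\sup_\pi W_x^N(\pi)-W_x^N(\varphi)\to0\qquad\text{as }N\to\infty.$$
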